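\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\boldsymbol X}
\newcommand{\Y}{\boldsymbol Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Ordinal Statistics of High Hermite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which Hermite ranks are possible for a function of the ordinal pattern of a Gaussian time series. To every set of $m$ pairwise comparisons we attach an explicit weighted product of their signs. It has Hermite rank exactly $m$, and every function of these comparisons other than its multiples has smaller rank. A formula for its mean under a shift gives its whole Hermite expansion. Suitable sets of comparisons yield a basis of all functions of a pattern of order $h$, from which the rank can be read off. For every covariance matrix the ranks are distributed like the inversion numbers of permutations, and the largest is $h(h+1)/2$. Under long-range dependence we obtain Hermite limits of all these orders. Finally, we construct an ordinal test of Gaussianity, with unknown covariances, whose statistic is asymptotically normal at rate $\sqrt n$ for Hurst parameters $H<1-1/(h(h+1))$.
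\end{abstract}
\maketitle

\section{Introduction}

Ordinal patterns record the order of a few consecutive observations and discard everything else. Since Bandt and Pompe (2002), their frequencies have become a standard tool for time series which are noisy or known only up to an increasing transformation. Pattern probabilities of Gaussian processes were computed by Bandt and Shiha (2007), and their estimation was studied by Sinn and Keller (2011).

The pattern of order $h$ at time $i$ is the permutation $\pi$ of $\{0,\dots,h\}$ with $\xi_{i+\pi_0}\geq\dots\geq\xi_{i+\pi_h}$. Let $\hat q_n(\pi)$ be its relative frequency among the times $0,\dots,n-1$. We call a real function $f$ of the pattern an \emph{ordinal statistic}. If the increments of $\xi$ are Gaussian and long-range dependent, the fluctuations of $\sum_\pi f(\pi)\hat q_n(\pi)$ are controlled by the Hermite rank of $f$. The higher the rank, the stronger the memory under which a central limit theorem is guaranteed.

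Betken et al.\ (2019) prove limit theorems for ranks $1$ and $2$. They apply them to the indicator of one pattern and to its average under space and time reversal, and they compute the limit constants for $h\leq2$. In the second case a Rosenblatt limit appears for $H>3/4$. The same kind of limit arises for ordinal pattern dependence (N\"u{\ss}gen and Schnurr, 2021). Later work treats linear increments (Betken, Micali and Schmidt-Hieber, 2025) and symmetry tests under mixing conditions (Betken, Micali and Ruiz Mar\'in, 2026). We know of no work that asks which other ranks an ordinal statistic can have.

We answer this question for every order $h$ and every nondegenerate covariance matrix. The largest rank is $N=h(h+1)/2$. Up to a constant factor, it is attained only by
\begin{equation}\label{eq:top}
f(\pi)=\sgn(\pi)\int_{[0,\infty)^N}\exp\Big(-\frac12\Var\sum_{i<j}t_{ij}(\xi_{\pi_i}-\xi_{\pi_j})\Big)\,dt .
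\end{equation}
Counting equations does not predict such a statistic. For $h=3$, rank $6$ means orthogonality to $36$ spherical harmonics, while there are only $24$ patterns. The same construction, applied to any $m$ of the $N$ comparisons, gives rank exactly $m$. It produces a basis of all ordinal statistics which contains as many elements of rank $m$ as there are permutations with $m$ inversions.

High Hermite ranks are unstable under perturbations (Bai and Taqqu, 2018), and the weights in \eqref{eq:top} depend on unknown covariances. We show that these covariances may nevertheless be estimated from the patterns without changing the central limit theorem, even when the estimates converge more slowly than $n^{-1/2}$. This gives an ordinal test of Gaussianity. For metric data, Beran and Ghosh (1991) observed that estimating mean and variance removes the first two Hermite terms from tests of normality, which corresponds to the range $H<5/6$. Our ranges are $H<5/6,\ 11/12,\ 19/20,\dots$ for $h=2,3,4,\dots$.

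The main step is an exact formula for the mean of statistics like \eqref{eq:top} under a shift. Its proof uses the interpolation identity of Plackett (1954). For linearly independent comparisons and zero shift, it reduces to a relation between angles of cones and of their duals, of the kind studied by McMullen (1975).

The upper bounds on the rank come from the Solomon--Terao algebra of a hyperplane arrangement (Solomon and Terao, 1987; Abe et al., 2019). For the arrangement of all comparisons, its Hilbert series is known to be the product in \eqref{eq:mahon}; see Abe et al.\ (2019), Theorem 1.10. Its top degree for general arrangements is studied by Cai et al.\ (2026). Bases of products of roots, indexed like ours, appear in Enokizono et al.\ (2019), and related inductions in Angarone et al.\ (2024). We prove the algebraic facts that we need but claim no novelty for them. Our contribution is the explicit statistics, their Hermite expansions and the consequences for time series.

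Section 2 fixes the framework. Section 3 states the main results and gives examples, and Section 4 describes the test. All proofs are collected in Section 5.

\section{Mathematical Framework}

Let $\X\sim\N(0,\Sigma)$ be a vector in $\R^h$, where $\Sigma$ is positive definite. The Hermite rank of a square-integrable function $f$ is
\[
m(f,\Sigma):=\min\{\deg R:\ R\text{ is a polynomial with }\Ex f(\X)R(\X)\neq0\}.
\]
For centered $f$ this is the usual notion. We do not center, so rank $0$ means $\Ex f(\X)\ne0$. Polynomials are dense in $L^2$, so only $f=0$ has infinite rank. We often omit the argument $\X$ in expectations.

We recall some facts on Wiener chaos; see Janson (1997). The function
\begin{equation}\label{eq:F}
F(\mu):=\Ex f(\X+\mu)=\Ex\Big(f(\X)\,e^{\mu^\top\Sigma^{-1}\X-\mu^\top\Sigma^{-1}\mu/2}\Big)
\end{equation}
is entire. Write $F=\sum_jF_j$, where $F_j(\mu)=\langle v_j,\mu^{\otimes j}\rangle$ with a symmetric tensor $v_j$. The term of order $j$ in the Hermite expansion of $f(\X)$ is the Wick polynomial ${:}F_j(\X){:}$. In particular, $m(f,\Sigma)$ is the order of vanishing of $F$ at $0$.

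If $\Y\sim\N(0,\Sigma)$ is jointly Gaussian with $\X$ and $\Lambda=\Ex\X\Y^\top$, then
\begin{equation}\label{eq:wick}
\Ex f(\X)f(\Y)=\sum_{j\ge0}j!\,\langle v_j,\Lambda^{\otimes j}v_j\rangle .
\end{equation}
The matrix $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ has operator norm at most $1$. Hence, for $f$ of rank at least $m$,
\begin{equation}\label{eq:cov}
|\Ex f(\X)f(\Y)|\leq\big(\|\Sigma^{-1}\|\,\|\Lambda\|\big)^m\Ex f(\X)^2 .
\end{equation}

For time series, we assume that the increments $X_i=\xi_i-\xi_{i-1}$ form a stationary standard Gaussian process whose autocovariance $r(s)$ tends to $0$. Its finite covariance matrices are then nonsingular (Brockwell and Davis, 1991, Proposition 5.1.1). Long-range dependence means
\begin{equation}\label{eq:lrd}
r(s)=L(s)s^{-D},\qquad 0<D<1,
\end{equation}
with $L$ slowly varying. The Hurst parameter is $H=1-D/2$. We put
\[
\X_i:=(X_{i+1},\dots,X_{i+h})^\top,\qquad S_n(f):=\frac1n\sum_{i=0}^{n-1}f(\X_i).
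\]

We use two classical limit theorems. If $f$ has rank at least $m\geq1$ and $\sum_s|r(s)|^m<\infty$, then
\begin{equation}\label{eq:clt}
\sqrt n\,S_n(f)\xrightarrow{\mathcal D}\N(0,\sigma^2(f)),\qquad \sigma^2(f)=\sum_{s\in\mathbb Z}\Ex f(\X_0)f(\X_{|s|});
\end{equation}
see Arcones (1994), Theorem 4. If \eqref{eq:lrd} holds and $mD<1$, the Hermite polynomial $H_m$ satisfies
\begin{equation}\label{eq:nclt}
r(n)^{-m/2}\,\frac1n\sum_{i=1}^nH_m(X_i)\xrightarrow{\mathcal D}Z_{m,D};
\end{equation}
see Dobrushin and Major (1979) and Taqqu (1979). Here $Z_{m,D}$ has a Hermite distribution of order $m$ and variance $c_{m,D}=2\,m!/((1-mD)(2-mD))$.

\section{Ordinal Statistics}

In terms of the increments $x\in\R^h$, the difference $\xi_j-\xi_i$ is the linear form
\[
\ell_{i,j}(x)=x_{i+1}+\dots+x_j,\qquad 0\le i<j\le h.
\]
We call these $N=h(h+1)/2$ forms \emph{comparisons} and denote their set by $\C_h$. Ties have probability zero, so an ordinal statistic is a function of the signs of the comparisons. We regard it as a function on $\R^h$. Then $S_n(f)=\sum_\pi f(\pi)\hat q_n(\pi)$.

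\subsection{The statistic of a set of comparisons}

It costs nothing to allow more general forms. Let $\A=\{\ell_1,\dots,\ell_m\}$ be any set of nonzero, pairwise non-proportional linear forms on $\R^h$. Its \emph{chambers} are the components of the set on which no $\ell_e$ vanishes. Let $\F(\A)$ be the space of functions that are constant on chambers. Let $\Gamma$ be the covariance matrix of $(\ell_e(\X))_{e\le m}$, which may be singular.

\begin{definition}
For $x$ in a chamber with signs $\varepsilon_e=\sgn\ell_e(x)$, put
\begin{equation}\label{eq:def}
f_\A(x):=\varepsilon_1\cdots\varepsilon_m\int_{[0,\infty)^m}\exp\Big(-\frac12\Var\sum_{e=1}^mt_e\varepsilon_e\ell_e(\X)\Big)\,dt,
\end{equation}
and let $f_\emptyset:=1$. We write $f_{\A,\Sigma}$ when the covariance matrix varies.
\end{definition}

\begin{theorem}\label{th:main}
For every positive definite $\Sigma$, the integrals \eqref{eq:def} are finite and the following statements hold.
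\begin{enumerate}
\item[(i)] For all $\mu\in\R^h$,
\begin{equation}\label{eq:shift}
\Ex f_\A(\X+\mu)=\int_{\R^m}\prod_{e=1}^m\frac{\sgn\big(\ell_e(\mu)-(\Gamma t)_e\big)+\sgn t_e}{2}\;e^{-t^\top\Gamma t/2}\,dt .
\end{equation}
The integrand vanishes almost everywhere outside a ball $|t|\le C|\mu|$, where $C$ does not depend on $\mu$.
\item[(ii)] The Hermite rank of $f_\A$ equals $m$.
\item[(iii)] Every $f\in\F(\A)$ that is not a multiple of $f_\A$ has Hermite rank less than $m$.
\end{enumerate}
\end{theorem}

For $\A=\C_h$ we recover \eqref{eq:top}, up to a global sign. Let $w_\mu(t)$ denote the product in \eqref{eq:shift}. Rescaling $\mu$ and $t$ by the same factor shows that the homogeneous parts of \eqref{eq:shift} are
\begin{equation}\label{eq:coef}
F_{m+2j}(\mu)=\frac{(-1)^j}{2^jj!}\int_{\R^m}w_\mu(t)\,(t^\top\Gamma t)^j\,dt,\qquad j\ge0 .
\end{equation}
Thus the whole Hermite expansion of $f_\A$ is given by integrals of polynomials over polytopes, and no orthant probabilities are needed. The leading form $V_\A:=F_m$ is a signed volume.

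\subsection{A basis adapted to the Hermite rank}

Let $K_h$ be the set of integer vectors $k=(k_1,\dots,k_h)$ with $0\le k_j\le j$, and put $|k|=k_1+\dots+k_h$. For $k\in K_h$ we compare each $\xi_j$ with its $k_j$ nearest predecessors:
\[
\A_k:=\{\ell_{j-i,j}:\ 1\le j\le h,\ 1\le i\le k_j\},\qquad f_k:=f_{\A_k}.
\]

\begin{theorem}\label{th:basis}
For every positive definite $\Sigma$, the functions $f_k$, $k\in K_h$, form a basis of the ordinal statistics of order $h$, and
\[
m\Big(\sum_kc_kf_k,\Sigma\Big)=\min\{|k|:c_k\neq0\}.
\]
\end{theorem}

The number $M_h(m)$ of basis elements of rank $m$ is given by
\begin{equation}\label{eq:mahon}
\sum_mM_h(m)y^m=\prod_{j=1}^h(1+y+\dots+y^j).
\end{equation}
This is the generating function of the number of inversions. Hence the dimension of the space of ordinal statistics of rank at least $m$ is the number of permutations of $\{0,\dots,h\}$ with at least $m$ inversions. For $h=3$, the ranks $0,\dots,6$ occur $1,3,5,6,5,3,1$ times.

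\begin{remark}
The theorem also describes all functions of the \emph{sequence} of patterns of order $h$ in $\xi_0,\dots,\xi_d$, where $d\ge h$. There are at most $\prod_{j\le d}(1+\min(j,h))$ such sequences, because each new value is inserted among its $\min(j,h)$ predecessors. Therefore the $f_k$ with $k\in K_d$ and $\max_jk_j\le h$ form a basis of these functions.
\end{remark}

\begin{example}[The case $h=2$]\label{ex:two}
Let $X_1,X_2$ have variance $1$ and correlation $r$. Up to positive factors, the basis consists of $1$, $\sgn x_1$, $\sgn x_2$ and
\begin{align*}
f_{(1,1)}&=\sgn(x_1x_2)-\tfrac2\pi\arcsin r,\\
f_{(0,2)}&=\sgn\big(x_2(x_1+x_2)\big)-\tfrac2\pi\arcsin\sqrt{(1+r)/2},\\
f_{(1,2)}&=\sgn x_1+\sgn x_2-\sqrt{2+2r}\,\sgn(x_1+x_2).
\end{align*}
By Theorem \ref{th:main}(iii), it suffices to check that these have rank at least $2$, $2$ and $3$. The first two are even and centered. For the third, expanding the normal distribution function gives
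\[
F(\mu)=\frac{\varphi(0)}3\Big(\frac{(\mu_1+\mu_2)^3}{2+2r}-\mu_1^3-\mu_2^3\Big)+O(|\mu|^5),
\]
where $\varphi$ is the standard normal density. The statistic $f_{(1,1)}$ is the one behind the zero-crossing estimator of $H$.
\end{example}

\begin{remark}
The numbers $M_h(m)$ do not depend on $\Sigma$, but the rank of a given function does. For $r\neq0$, the function $f_{(1,2)}$ above has rank $3$ under every positive multiple of $\Sigma$, and rank $1$ under the identity matrix. So dependence can raise the rank, and the inequality in Lemma 5.4 of the arXiv version of Betken et al.\ (2019) does not hold in general. The convergence statements there need only lower bounds on the rank, which do not rest on that lemma.
\end{remark}

\subsection{Limit distributions}

We write $\one=(1,\dots,1)^\top$.

\begin{theorem}\label{th:limit}
\begin{enumerate}
\item[(i)] Assume \eqref{eq:lrd}, and let $f$ be an ordinal statistic of rank $m\geq1$ with $mD<1$. Then
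\[
r(n)^{-m/2}S_n(f)\xrightarrow{\mathcal D}F_m(\one)\,Z_{m,D}.
\]
For $f=f_\A$ the constant is the signed volume $V_\A(\one)$ from \eqref{eq:coef}.
\item[(ii)] Let $\xi$ be fractional Brownian motion and fix $h$. For all but finitely many $H\in(0,1)$ and every $1\le m\le N$, there is a set $\A\subset\C_h$ of $m$ comparisons with $V_\A(\one)\neq0$.
\end{enumerate}
\end{theorem}

Part (i) is the usual reduction principle. For $m=1,2$, the number $m!F_m(\one)$ is the sum of the coefficients $\alpha$ of Betken et al.\ (2019). By (ii), nondegenerate Hermite limits of all orders up to $N$ occur. For instance, if $D<1/3$, the last statistic in Example \ref{ex:two} has the limit
\[
\frac{2\varphi(0)}3\,\frac{1-r(1)}{1+r(1)}\,Z_{3,D}.
\]

Under \eqref{eq:lrd}, the memory acts on a window mainly in the direction $\one$. The next result treats memory in all directions. This occurs when $h+1$ independent copies of a long-range dependent series are ranked against each other at every time. It also occurs when a series with seasonal long memory is observed once per period. All the numbers $M_h(m)$ then become visible in the pattern frequencies.

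\begin{theorem}\label{th:spectrum}
Let $(\X_i)$ be any centered stationary Gaussian process in $\R^h$ such that $\X_0$ is nondegenerate and
\[
\Ex\X_0\X_s^\top=r(s)(A+o(1)).
\]
Here $A$ is symmetric and positive definite, $r$ is as in \eqref{eq:lrd}, and $1/D$ is not an integer. Let $\hat q_n$ be the vector of frequencies of the patterns with increments $\X_0,\dots,\X_{n-1}$.

For each $1\le m<1/D$, the covariance matrix of $\hat q_n$ has exactly $M_h(m)$ eigenvalues of exact order $r(n)^m$. All other eigenvalues are $O(1/n)$. In particular, a nonconstant ordinal statistic with $\Var S_n(f)=O(1/n)$ exists if and only if $D>2/(h(h+1))$.
\end{theorem}

\section{Testing for Gaussianity}

Consider the hypothesis that the observations are an unknown strictly increasing transformation of a process $\xi$ with centered stationary Gaussian increments. The covariances are unknown, and we may take $\Var X_1=1$. Differencing would remove the long memory, but it cannot be carried out on ordinal data.

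We first estimate $\Sigma$. Let $\tau_j^2=\Var(\xi_j-\xi_0)$. For $1\le j<h$, let $\omega_j$ be the probability that $\xi_j-\xi_0$ and $\xi_{j+1}-\xi_j$ have opposite signs. Their correlation is $\cos(\pi\omega_j)$. Hence $\tau_0=0$, $\tau_1=1$ and
\begin{equation}\label{eq:rec}
\tau_{j+1}^2=\tau_j^2+1+2\tau_j\cos(\pi\omega_j),\qquad r(j)=\tfrac12(\tau_{j+1}^2-2\tau_j^2+\tau_{j-1}^2).
\end{equation}
Inserting the relative frequencies $\hat\omega_j=S_n(1_{\{\ell_{0,j}\ell_{j,j+1}<0\}})$ gives a Toeplitz matrix $\hat\Sigma_n$. If it is not positive definite, we replace it by the identity.

Fix $\A\subset\C_h$ and put $\hat f=f_{\A,\hat\Sigma_n}$. Define
\[
T_n:=\sum_\pi\hat f(\pi)\hat q_n(\pi),\qquad
\hat\sigma_n^2:=\frac1n\sum_{\substack{0\le i,j<n\\|i-j|\le\log n}}\hat f(\X_i)\hat f(\X_j).
\]
Both quantities depend only on the observed patterns.

\begin{theorem}\label{th:test}
Let $m=|\A|\geq3$. Assume that the increments are stationary standard Gaussian with $r(s)=O(s^{-\gamma})$ for some $\gamma>1/m$. Then
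\[
\sqrt n\,T_n\xrightarrow{\mathcal D}\N(0,\sigma^2(f_\A))\qquad\text{and}\qquad\hat\sigma_n^2\xrightarrow{\mathrm P}\sigma^2(f_\A).
\]
If the increments have a spectral density bounded away from zero, then $\sigma^2(f_\A)>0$, and $nT_n^2/\hat\sigma_n^2$ is asymptotically $\chi^2_1$-distributed.
\end{theorem}

The spectral condition holds for fractional Gaussian noise with $H\ge1/2$. For $\A=\C_h$, the decay condition holds under \eqref{eq:lrd} whenever
\[
H<1-\frac1{h(h+1)}.
\]
Every $H<1$ is therefore covered by a sufficiently large order. By Theorem \ref{th:limit}, this range cannot be enlarged for the statistic $S_n(f_{\C_h})$ with known weights. The test checks one equation among the pattern probabilities, so it is not an omnibus test.

\begin{example}
Let $h=2$ and $\A=\C_2$, and let $\hat b_j$ be the sample mean of $\sgn(\xi_{i+j}-\xi_i)$. Up to a positive factor and an error $O(1/n)$, the statistic $T_n$ is
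\[
\hat b_1-\cos(\pi\hat\omega_1/2)\,\hat b_2 .
\]
For fractional Brownian motion with $3/4<H<5/6$, both $\hat b_j$ fluctuate on the scale $n^{H-1}$, and $\hat\omega_1$ has a Rosenblatt limit on the scale $n^{2H-2}$. Their combination is asymptotically normal on the scale $n^{-1/2}$.
\end{example}

\section{Proofs}

\subsection{The shift formula}

\begin{proof}[Proof of Theorem \ref{th:main}(i) and (ii)]
After a linear change of variables, $\Sigma$ is the identity and $\ell_e(x)=\langle a_e,x\rangle$. For $t\in\R^m$ put
\[
u(t)=\sum_et_ea_e,\qquad \kappa(x,t)=\prod_e\frac{\sgn\ell_e(x)+\sgn t_e}2 .
\]
Then $t^\top\Gamma t=|u(t)|^2$, $(\Gamma t)_e=\ell_e(u(t))$ and $f_\A(x)=\int\kappa(x,t)e^{-|u(t)|^2/2}\,dt$.

If $x$ lies in a chamber and $\kappa(x,t)\ne0$, then
\begin{equation}\label{eq:support}
\langle x,u(t)\rangle\geq0\qquad\text{and}\qquad|t|\leq C|u(t)|,
\end{equation}
where $C$ depends only on $\A$. Indeed, $\langle x',u(t)\rangle=\sum_e|t_e|\,|\ell_e(x')|$ for every $x'$ in the chamber of $x$. Taking $x'=x$ gives the first inequality. Fixing one point $x'$ in each of the finitely many chambers gives the second. In particular, the integrals \eqref{eq:def} are finite.

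For $0\le\rho\le1$ define
\[
I(\rho)=\Ex\int_{\R^m}\kappa\big(\mu-\rho u(t)+\sqrt{1-\rho^2}\,\X,\;t\big)\,e^{-|u(t)|^2/2}\,dt .
\]
The two sides of \eqref{eq:shift} are $I(0)$ and $I(1)$. We show that $I$ is constant.

For $\rho<1$, let $g_\rho(y,u)$ be the joint density of two standard normal vectors in $\R^h$ whose cross-covariance is $-\rho$ times the identity. Then
\[
I(\rho)=(2\pi)^{h/2}\int_{\R^m}\int_{\R^h}\kappa(x,t)\,g_\rho(x-\mu,u(t))\,dx\,dt .
\]
Plackett's identity, which is immediate from the characteristic function, reads
\[
\partial_\rho g_\rho=-\dv_y\nabla_ug_\rho .
\]
By \eqref{eq:support}, $g_\rho$ and its derivatives, evaluated at $(x-\mu,u(t))$, have Gaussian decay in $(x,t)$ on the support of $\kappa$. This decay is locally uniform in $\rho<1$, so we may differentiate under the integral.

Let $\kappa_e$ be the product $\kappa$ without its $e$-th factor. The hyperplanes $\ker\ell_e$ are distinct. Hence, at almost every point of $\ker\ell_e$, the function $\kappa(\cdot,t)$ jumps by $\kappa_e(\cdot,t)$ in the direction $a_e$. The divergence theorem on each chamber gives
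\[
I'(\rho)=\sum_e\frac{(2\pi)^{h/2}}{|a_e|}\int_{\R^m}\int_{\ker\ell_e}\kappa_e(x,t)\,\big\langle a_e,\nabla_ug_\rho(x-\mu,u(t))\big\rangle\,dS(x)\,dt .
\]
These integrals converge absolutely. Indeed, if the jump is nonzero, then $\kappa(\cdot,t)$ is nonzero on one of the two adjacent chambers, so $|t|\le C|u(t)|$ again.

We may thus integrate over $t_e$ first. The factor $\kappa_e$ does not depend on $t_e$, and the inner product equals
\[
\frac{\partial}{\partial t_e}\,g_\rho(x-\mu,u(t)).
\]
Its integral over $t_e\in\R$ is zero. Hence $I'=0$ on $[0,1)$.

For almost every $t$, the point $\mu-u(t)$ lies in a chamber, because $\ell_e(\mu-u(t))$ is a nonconstant affine function of $t_e$. Dominated convergence, with the bound $e^{-|t|^2/(2C^2)}$ from \eqref{eq:support}, gives $I(\rho)\to I(1)$ as $\rho\to1$. This proves \eqref{eq:shift}.

Now apply \eqref{eq:support} with $x=\mu-u(t)$. The first inequality gives $|u(t)|\le|\mu|$, and the second then gives $|t|\le C|\mu|$. This completes (i).

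It follows that $\Ex f_\A(\X+\mu)=O(|\mu|^m)$, so the rank is at least $m$. The polynomial $\Delta_\A:=\prod_{\ell\in\A}\ell$ has degree $m$ and the same sign as $f_\A$. Therefore
\begin{equation}\label{eq:pos}
\Ex f_\A\Delta_\A>0,
\end{equation}
which proves (ii).
\end{proof}

\subsection{Uniqueness and the basis}

Put $q(x)=x^\top\Sigma^{-1}x/2$. A polynomial vector field $\theta$ on $\R^h$ is \emph{tangent} to $\A$ if $\ell$ divides $\ell(\theta)$ for every $\ell\in\A$. Write $\theta q=\theta(x)^\top\Sigma^{-1}x$ for the derivative of $q$ along $\theta$. Tangent fields form a graded module over the polynomials, so
\[
J(\A):=\{\theta q:\ \theta\text{ is tangent to }\A\}
\]
is a homogeneous ideal. The quotient by it is the Solomon--Terao algebra.

\begin{lemma}\label{le:ideal}
\begin{enumerate}
\item[(a)] If $\ell\in\A$, then $\ell\cdot J(\A\setminus\{\ell\})\subset J(\A)$.
\item[(b)] If $f\in\F(\A)$ has rank at least $j$, and $R\in J(\A)$ is homogeneous of degree $j$, then $\Ex fR=0$.
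\item[(c)] Modulo $J(\A)$, every homogeneous polynomial of degree $j$ is a linear combination of the products $\Delta_{\mathcal B}$ with $\mathcal B\subset\A$ and $|\mathcal B|=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\theta$ is tangent to $\A\setminus\{\ell\}$, then $\ell\theta$ is tangent to $\A$.

(b) Write $R=\theta q$ with $\theta$ tangent and homogeneous of degree $j-1$. The field $\theta e^{-q}$ has no flux through the walls of a chamber, so its divergence integrates to zero over each chamber. Thus $\Ex fR=\Ex f\dv\theta$. This vanishes because $\dv\theta$ has degree less than $j$.

(c) We use induction on $j$, for all $\A$ at once. The case $j=0$ is trivial. Let $W=\bigcap_{\ell\in\A}\ker\ell$. Constant fields $v\in W$ are tangent, so the forms $v^\top\Sigma^{-1}x$ with $v\in W$ lie in $J(\A)$. Together with $\A$ they span all linear forms, since a common zero $x$ lies in $W$ and satisfies $x^\top\Sigma^{-1}x=0$.

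A homogeneous polynomial of degree $j\ge1$ is therefore congruent to $\sum_{\ell\in\A}\ell R_\ell$, with $R_\ell$ homogeneous of degree $j-1$. Apply the induction hypothesis to $R_\ell$ and $\A\setminus\{\ell\}$, and use (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
Let $f\in\F(\A)$ have rank at least $m$. By \eqref{eq:pos}, we can choose $c$ so that $g=f-cf_\A$ is orthogonal to $\Delta_\A$. Suppose that $g$ has finite rank $j$. Then $j\geq m$, and $\A$ has no subset of size $j$ except possibly itself. By (b) and (c), $g$ is orthogonal to all polynomials of degree $j$, a contradiction. Hence $g=0$.
\end{proof}

For $p,k\in K_h$, write $p\prec k$ if $p\ne k$ and $p_j<k_j$ at the last index $j$ where they differ. This is a total order. The next lemma provides test polynomials that are triangular with respect to it.

\begin{lemma}\label{le:tri}
For every positive definite $q$ and every $k\in K_h$, there is a homogeneous polynomial $R_k$ of degree $|k|$ such that
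\begin{enumerate}
\item[(a)] $R_k\in J(\A_p)$ for all $p\prec k$;
\item[(b)] $R_k\equiv c\,\Delta_{\A_k}$ modulo $J(\A_k)$, for some $c\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $h$, starting with the polynomial $1$ for $h=0$. Write $x=(x',x_h)$ and $k=(k',a)$, and let $e_h$ be the last unit vector. Define
\[
\lambda_0=\frac{e_h^\top\Sigma^{-1}x}{e_h^\top\Sigma^{-1}e_h},\qquad \lambda_i=\ell_{h-i,h}\quad(1\le i\le h).
\]
In each of these forms, $x_h$ has coefficient $1$. Hence $x=\iota(x')+\lambda_a(x)e_h$ for a linear isomorphism $\iota:\R^{h-1}\to\ker\lambda_a$ which keeps the first $h-1$ coordinates.

Let $\tilde J$ and $\tilde R_{k'}$ be the ideals and the polynomial that belong to the positive definite form $\tilde q=q\circ\iota$. We put
\[
B=\lambda_0\lambda_1\cdots\lambda_{a-1},\qquad R_k=B\,\tilde R_{k'}(x'),
\]
with $B=1$ if $a=0$.

Let $p=(p',b)$, so that $\A_p=\A_{p'}\cup\{\lambda_1,\dots,\lambda_b\}$. The forms in $\A_{p'}$ do not involve $x_h$. Thus the field $\lambda_1\cdots\lambda_b\,e_h$ is tangent to $\A_p$, and
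\begin{equation}\label{eq:last}
\lambda_0\lambda_1\cdots\lambda_b\in J(\A_p).
\end{equation}
This proves (a) when $b<a$.

Now let $b=a$. We claim that
\begin{equation}\label{eq:lift}
B\cdot\tilde J(\A_{p'})\subset J(\A_p).
\end{equation}
Let $\eta$ be a field on $\R^{h-1}$ tangent to $\A_{p'}$, and put $\theta(x)=B(x)\,\iota(\eta(x'))$. This field is tangent to $\A_{p'}$. It is tangent to $\lambda_1,\dots,\lambda_{a-1}$ because of the factor $B$, and $\lambda_a(\theta)=0$. So $\theta q\in J(\A_p)$. The decomposition of $x$ gives
\[
\theta q=B\cdot\eta\tilde q+B\lambda_a\cdot\iota(\eta)^\top\Sigma^{-1}e_h .
\]
The last term lies in $J(\A_p)$ by \eqref{eq:last}, which proves \eqref{eq:lift}.

The induction hypothesis and \eqref{eq:lift} give the remaining case of (a). They also give $R_k\equiv c\,B\Delta_{\A_{k'}}$ modulo $J(\A_k)$, with $c\ne0$. For $a=0$ this is (b).

For $a\geq1$ we have $B\Delta_{\A_{k'}}=\lambda_0\Delta_{\A_k\setminus\{\lambda_a\}}$. By Lemma \ref{le:ideal}(c), $\lambda_0-c'\lambda_a\in J(\{\lambda_a\})$ for some $c'$. The linear elements of this ideal are the forms $v^\top\Sigma^{-1}x$ with $\lambda_a(v)=0$. Since $\lambda_a(e_h)=1$, the form $\lambda_0$ is not among them, so $c'\ne0$. Repeated use of Lemma \ref{le:ideal}(a) now gives $B\Delta_{\A_{k'}}\equiv c'\Delta_{\A_k}$ modulo $J(\A_k)$.
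\end{proof}

\begin{proof}[Proof of Theorem \ref{th:basis}]
Let $f=\sum_pc_pf_p$ with some $c_p\neq0$, and let $m=\min\{|p|:c_p\ne0\}$. By Theorem \ref{th:main}(ii), $f$ has rank at least $m$. Let $k$ be the $\prec$-largest index with $|k|=m$ and $c_k\neq0$.

If $|p|>m$, then $\Ex f_pR_k=0$ because $f_p$ has rank $|p|$. If $|p|=m$ and $p\prec k$, the same holds by Lemmas \ref{le:tri}(a) and \ref{le:ideal}(b). Lemma \ref{le:tri}(b) and \eqref{eq:pos} therefore give
\[
\Ex fR_k=c_k\Ex f_kR_k=c_k\,c\,\Ex f_k\Delta_{\A_k}\neq0 .
\]
So $f$ has rank exactly $m$, and in particular $f\neq0$. The $f_k$ are thus linearly independent. Their number, $(h+1)!$, is the number of patterns.
\end{proof}

\subsection{Limit theorems}

Suppose that $\Ex\X_0\X_s^\top=r(s)(A+o(1))$ for some symmetric matrix $A$, with $r$ as in \eqref{eq:lrd}. Let $g$ be square-integrable, with tensors $v_j$ and rank at least $m\ge1$. By \eqref{eq:wick}, and by \eqref{eq:cov} applied to the terms of order greater than $m$,
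\[
\Ex g(\X_0)g(\X_s)=r(s)^m\big(m!\langle v_m,A^{\otimes m}v_m\rangle+o(1)\big).
\]
For $mD<1$, Karamata's theorem then yields
\begin{equation}\label{eq:var}
r(n)^{-m}\Var S_n(g)\longrightarrow c_{m,D}\,\langle v_m,A^{\otimes m}v_m\rangle .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:limit}]
(i) Under \eqref{eq:lrd} we have $A=\one\one^\top$. The function $g=f-F_m(\one)H_m(x_1)$ has rank at least $m$. Its form of degree $m$ is $F_m(\mu)-F_m(\one)\mu_1^m$, which vanishes at $\one$. So the limit in \eqref{eq:var} is zero, and the claim follows from \eqref{eq:nclt}.

(ii) Let $z(x)=\one^\top\Sigma^{-1}x$ and $|\A|=m$. By \eqref{eq:F}, $m!\,V_\A(\one)=\Ex f_\A z^m$. By Lemma \ref{le:ideal} and \eqref{eq:pos}, the part of $J(\A)$ of degree $m$ is the kernel of $R\mapsto\Ex f_\A R$ on the forms of degree $m$. It thus has codimension one, and
\[
V_\A(\one)\neq0\iff z^m\notin J(\A).
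\]
By Lemma \ref{le:ideal}(c), $z^m\equiv\sum_{\ell\in\A}c_\ell\,\ell z^{m-1}$ modulo $J(\A)$. If $z^m\notin J(\A)$, part (a) of that lemma shows that $z^{m-1}\notin J(\A\setminus\{\ell\})$ for some $\ell$. It therefore suffices to treat $\A=\C_h$.

The matrix $\Sigma$ is determined by $\Var(\xi_j-\xi_i)=|j-i|^{2H}$ for $i\neq j$. Its entries are linear combinations of $1^{2H},\dots,h^{2H}$. At $H=0$ this formula describes independent variables $\xi_0,\dots,\xi_h$ of variance $1/2$. In that case $f_{\C_h}$, and hence $V_{\C_h}$, changes sign when two of the $\xi_i$ are exchanged. Being nonzero of degree $N$, the form $V_{\C_h}$ is then a nonzero multiple of $\prod_{i<j}\ell_{i,j}$. It does not vanish at $\one$.

Let $\theta$ run through a basis of the homogeneous tangent fields of degree $N-1$; this basis does not depend on $H$. The condition $V_{\C_h}(\one)\neq0$ says that $z^N$ and the polynomials $\theta q$ span all forms of degree $N$. Hence some maximal minor of their coefficient matrix is nonzero at $H=0$. After multiplication by a power of $\det\Sigma$, this minor is a finite sum $\sum_jb_jj^{2H}$. Such a sum has only finitely many real zeros unless it vanishes identically.
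\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spectrum}]
The covariance matrix of $\hat q_n$ represents the quadratic form $f\mapsto\Var S_n(f)$ with respect to the norm $|f|^2=\sum_\pi f(\pi)^2$. Put $d_m=\sum_{j=1}^mM_h(j)$ and let $1\le m<1/D$.

The span of the constants and of the $f_k$ with $|k|\ge m$ has codimension $d_{m-1}$. On it, \eqref{eq:cov} gives $\Var S_n(f)\le Cr(n)^m|f|^2$.

The span of the $f_k$ with $1\le|k|\le m$ has dimension $d_m$. On it, the map $f\mapsto(v_1,\dots,v_m)$ is injective by Theorem \ref{th:basis}. Apply \eqref{eq:var} to Wick polynomials of degree $j\leq m$. These form a finite-dimensional space, and the limiting quadratic form is positive definite. Since different chaoses are orthogonal, for large $n$ we get, uniformly on this span,
\[
\Var S_n(f)\geq\sum_{j=1}^m\Var S_n({:}F_j{:})\geq c\sum_{j=1}^mr(n)^j|v_j|^2\geq c'r(n)^m|f|^2 .
\]

Order the eigenvalues decreasingly. By the Courant--Fischer principle, those with numbers $d_{m-1}+1,\dots,d_m$ have exact order $r(n)^m$. For the smallest integer $m>1/D$, \eqref{eq:cov} gives the bound $C|f|^2/n$ on the first span. This covers the remaining eigenvalues.

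Finally, if $ND<1$, the lower bound with $m=N$ applies to every centered statistic. If $ND>1$, then $\Var S_n(f_{\C_h})=O(1/n)$.
\end{proof}

\subsection{Estimated weights}

\begin{lemma}\label{le:perturb}
Let $\A\subset\C_h$ and $|\A|=m$. For $\Sigma'$ near $\Sigma$, expand
\[
f_{\A,\Sigma'}-f_{\A,\Sigma}=\sum_{k\in K_h}c_k(\Sigma')f_k
\]
in the basis belonging to $\Sigma$. As $\delta=\|\Sigma'-\Sigma\|\to0$, we have $c_k(\Sigma')=O(\delta)$ for all $k$, and
\[
c_k(\Sigma')=O\big(\delta^{(m-|k|)/2}\big)\qquad\text{if }|k|<m.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:support}, the integrals \eqref{eq:def} are smooth functions of the covariance matrix. This gives the first bound.

Let $g=f_{\A,\Sigma'}$, and let $R$ be a polynomial of degree at most $j<m$. Indicating the covariance matrix by a subscript, we have
\[
\Ex_\Sigma(gR)=\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}\Ex_{\Sigma'}(gRe^Q),\qquad Q(x)=\tfrac12x^\top(\Sigma'^{-1}-\Sigma^{-1})x .
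\]
Put $\nu=\lceil(m-j)/2\rceil$. For $i<\nu$, the polynomial $RQ^i$ has degree less than $m$, so it is orthogonal to $g$ under $\Sigma'$. The rest of the exponential series is at most $|Q|^\nu e^{|Q|}$ in absolute value, and $|Q(x)|\le C\delta|x|^2$. Hence $\Ex_\Sigma(gR)=O(\delta^\nu)$.

The functions $f_{\A,\Sigma}$ and $f_k$ with $|k|>j$ are orthogonal to $R$ under $\Sigma$. Therefore
\[
\sum_{|k|\le j}c_k(\Sigma')\Ex_\Sigma(f_kR)=O\big(\delta^{(m-j)/2}\big).
\]
Let $R$ run through the monomials of degree at most $j$. By Theorem \ref{th:basis}, the left-hand sides define an injective linear map of $(c_k)_{|k|\le j}$, and this map does not depend on $\Sigma'$. So these coefficients satisfy the same bound. Take $j=|k|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
Write $f=f_{\A,\Sigma}$. By decreasing $\gamma$, we may assume $1/m<\gamma<1/(m-1)$. For a fixed statistic $g$ of rank at least $j$, \eqref{eq:cov} gives
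\[
S_n(g)=O_{\mathrm P}(n^{-j\gamma/2})\quad\text{if }j<m,\qquad S_n(g)=O_{\mathrm P}(n^{-1/2})\quad\text{if }j\ge m .
\]

\emph{The limit distribution.} The centered indicators behind the $\hat\omega_j$ are even functions, so they have rank at least $2$. Since $2<m$ and \eqref{eq:rec} is smooth near the true values,
\[
\|\hat\Sigma_n-\Sigma\|=O_{\mathrm P}(n^{-\gamma}).
\]
We now use the decomposition
\[
T_n-S_n(f)=\sum_kc_k(\hat\Sigma_n)S_n(f_k).
\]
By Lemma \ref{le:perturb}, a term with $|k|<m$ is
\[
O_{\mathrm P}\big(n^{-\gamma(m-|k|)/2}\,n^{-\gamma|k|/2}\big)=O_{\mathrm P}(n^{-\gamma m/2}),
\]
and a term with $|k|\ge m$ is $O_{\mathrm P}(n^{-\gamma-1/2})$. All terms are $o_{\mathrm P}(n^{-1/2})$, so \eqref{eq:clt} gives the limit.

\emph{The variance estimator.} Replacing $\hat f$ by $f$ changes $\hat\sigma_n^2$ by $O_{\mathrm P}(n^{-\gamma}\log n)$. After this replacement, its expectation tends to $\sigma^2(f)$.

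For $0\le s\le\log n$, the product $f(\X_i)f(\X_{i+s})$ is a bounded function of at most $2h$ distinct increments. Their covariance matrix is nonsingular for each $s$ and has a nonsingular limit as $s\to\infty$. Its inverse is thus bounded uniformly in $s$. Apply \eqref{eq:cov} with exponent $1$ to the centered product. Its autocovariance at lags $j>2(h+\log n)$ is $O(j^{-\gamma})$, uniformly in $s$. Its average over $i$ therefore has variance $O(n^{-\gamma})$. Summing the standard deviations over $s$ proves consistency.

\emph{Positivity.} As $a\to\infty$, $\Ex f(\X+a\one)$ tends to the value of $f$ at the increasing pattern. This value is positive by \eqref{eq:def}. Hence $F_j(\one)\ne0$ for some $j\ge m$.

The component of $nS_n(f)$ in the $j$-th chaos is the Wick polynomial of $\sum_{i<n}F_j(x_{i+1},\dots,x_{i+h})$. Its symmetric coefficient tensor $v$ has at most $nh^j$ nonzero entries, and their sum is $nF_j(\one)$. By the Cauchy--Schwarz inequality, $|v|^2\ge nF_j(\one)^2h^{-j}$.

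By the spectral assumption, all eigenvalues of the finite covariance matrices of $(X_i)$ are at least some $c>0$. Formula \eqref{eq:wick}, applied to $(X_1,\dots,X_{n+h-1})$, now gives
\[
n\Var S_n(f)\geq j!\,c^jF_j(\one)^2h^{-j}>0
\]
for all $n$. Hence $\sigma^2(f)>0$.
\end{proof}

\end{document}
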